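\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\newcommand{\alg}{APD-CC\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

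\title{\bf Jointly Computation- and Communication-Optimal\\
Distributed Learning with Arbitrary Unbiased Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex finite-sum learning over an undirected network in which every message passes through an unbiased compressor with $\E|\C(x)|^2\le p|x|^2$. Ren, Bastianello, Johansson and Parisini proved exact linear convergence in this setting for $p$ close to one, without an explicit rate. We design an accelerated primal-dual algorithm that admits every $p$. On a graph of diameter $D$ it reaches accuracy $\eps$ in $O(pD\sqrt{\kappa}\log(1/\eps))$ rounds, where $\kappa$ is the average local condition number. In the same run, an agent with $m_i$ samples of condition number $\kappa_i$ evaluates $O((m_i+\sqrt{m_i\kappa_i})\log(1/\eps))$ component gradients, whatever the graph and the compressor. We prove that the number of rounds is optimal among linear-span methods on \textit{every} graph of bounded degree. For well-connected graphs we give sharper rates, which for linear compressors are tight on a family of graphs of arbitrarily large degree.
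\end{abstract}

\section{Introduction}\label{sec:intro}
When a network of sensors, robots or mobile devices trains a common model, each device pays for two things: the gradients it evaluates and the messages it sends. Ren et al.\ \cite{ren} addressed both costs with LT-ADMM-CC, an ADMM that combines variance reduction, local training and unbiased compression. Their main theorem gives exact linear convergence for a small enough step-size and a bounded compression constant $p$. No rate is given, and the proof needs $p<7/5$.\footnote{It requires a nonnegative matrix with diagonal entry $5(p-1)/2$ to have spectral radius below one.} In this paper we ask \textit{how small the two costs can be made at the same time, for any $p$}. Below, $\kappa$ and $\chi$ are the condition numbers of the costs and of the graph Laplacian, $m$ is the size of a local dataset, and factors $\log(1/\eps)$ are omitted.

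\textit{Computational efficiency} is well understood when messages are exact. Accelerated variance reduction \cite{katyusha,loopless} has distributed versions that use $O(m+\sqrt{m\kappa})$ component evaluations per agent and $O(\sqrt{\kappa\chi})$ rounds \cite{hendrikx,lilinfang}. Both orders are optimal \cite{hendrikx,scaman}. The combination of variance reduction with local training was recently refined in \cite{lpdvr}, again without compression.

\textit{Communication efficiency} through compression is compatible with exact convergence if one compresses differences from a learned reference \cite{diana}. On graphs, this idea gives $O(m+p\kappa\chi)$ rounds and gradients in the worst case \cite{lessbit}; see also \cite{proxlead}. Direct acceleration was left open in \cite{lessbit}. It has been achieved when a central server is available \cite{adiana,he}, and for randomly activated edges \cite{even,dadao}. For plain averaging, the recent Ascent-gossip \cite{ascent} takes $O(p\sqrt{\chi}\log\chi)$ rounds, by compressing each message repeatedly until it is almost exact. Bandwidth limits in nonconvex stochastic problems are studied in \cite{tyurin}.

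To our knowledge, no method with compressed messages on a general graph has been shown to attain the optimal order of rounds, alone or together with the optimal order of gradients. Our contributions are the following.
\begin{itemize}
\item We design \alg (Accelerated Primal-Dual method with Compressed Communication). It has a single loop, sends one compressed vector per neighbor and round, and works for every $p$.
\item We prove that it needs $O(p\sqrt{\kappa\chi})$ rounds, or $O(pD\sqrt{\kappa})$ with suitable weights, and $O(m+\sqrt{m\kappa})$ component gradients per agent. No other logarithmic factor appears. If the compressors are independent across links, the factor $p$ shrinks on well-connected graphs.
\item We prove a lower bound for every connected graph. It matches $O(pD\sqrt\kappa)$ whenever the degrees are bounded.
\end{itemize}
These results strengthen the guarantee of \cite{ren} by means of a new algorithm. We make no new claim about LT-ADMM-CC itself.

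\section{Algorithm Design and Analysis}
This section states the problem, builds the algorithm in three steps, and gives the guarantees.

\subsection{Problem Formulation}
The $N\ge2$ agents are the vertices of a graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, and they seek
\begin{equation}\label{eq:problem}
x^*=\operatorname*{arg\,min}_{x\in\R^n}\ \sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x).
\end{equation}
Only agent $i$ has access to the differentiable losses $f_{i,h}$. We write $|\cdot|$ for the Euclidean norm and $\Br_f(x,x')=f(x)-f(x')-\nabla f(x')^\top(x-x')$.

\begin{assumption}\label{as:costs}
Each $f_i$ is $L_i$-smooth and $\mu$-strongly convex, with $0<\mu\le L_i$. Moreover, there is $\kappa_i$ such that
\begin{equation}\label{eq:es}
\frac1{m_i}\sum_{h=1}^{m_i}|\nabla f_{i,h}(x)-\nabla f_{i,h}(x')|^2\le2\mu\kappa_i\Br_{f_i}(x,x')\qquad\forall x,x'\in\R^n.
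\end{equation}
\end{assumption}

\begin{assumption}\label{as:graph}
The graph is undirected and connected, with diameter $D$ and largest degree $d_u$.
\end{assumption}

If the losses are convex and $L'$-smooth, \eqref{eq:es} holds with $\kappa_i=L'/\mu$. If they are only $L'$-smooth, which the proof in \cite{ren} also uses, it holds with $\kappa_i=(L'/\mu)^2$. We set
\[
\kappa=\frac1{N\mu}\sum_iL_i,\qquad \kappa_u=\max_i\frac{L_i}\mu,\qquad
R^2=\frac1{N\mu}\sum_i\Big(L_i|x^*|^2+\frac{|\nabla f_i(x^*)|^2}{L_i}\Big).
\]
All agents start from the origin, and $R^2$ measures the initial primal and dual error. We call $(x_1,\dots,x_N)$ an \textit{$\eps$-solution}, for $0<\eps\le1/2$, if $\frac1N\sum_i\E|x_i-x^*|^2\le\eps R^2$.

\subsection{Algorithm design}
Fix edge weights $w_{ij}=w_{ji}\ge0$ whose support is a connected spanning subgraph of $\mathcal G$, and node weights $\rho_i\ge1/4$ with $\sum_i\rho_i=N$. Let $\mathcal N_i=\{j:w_{ij}>0\}$, and define
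\[
(\bL\bX)_i=\frac1{\rho_i}\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j)\quad\text{for }\bX=\col\{x_i\},\qquad\qquad L=\max_i\frac{L_i}{\rho_i}\ \ge\mu .
\]
Let $\lambda_l$ and $\lambda_u$ be the smallest nonzero and the largest eigenvalue of $\bL$, and let $\chi=\lambda_u/\lambda_l$. Put $\sigma=\mu/2$ and $\phi_i=f_i-\frac\sigma2|\cdot|^2$. We start from the primal-dual gradient method
\[
y_{i,k+1}=y_{i,k}+\theta(\bL\bX_k)_i,\qquad
x_{i,k+1}=x_{i,k}-\eta\big(\nabla\phi_i(x_{i,k})/\rho_i+\sigma x_{i,k}+y_{i,k+1}\big),
\]
variants of which also underlie \cite{lessbit,proxlead}.

\paragraph{Communication efficiency 1}
Following \cite{diana,lessbit}, agent $i$ compresses the difference between its state and a reference $u_{ij,k}$, which both ends of the link can maintain:
\begin{equation}\label{eq:compress}
\hat x_{ij,k}=u_{ij,k}+\C_{ij,k}(x_{i,k}-u_{ij,k}),\qquad u_{ij,k+1}=(1-\alpha)u_{ij,k}+\alpha\hat x_{ij,k}.
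\end{equation}
The dual update becomes
\begin{equation}\label{eq:dual}
q_{i,k}=\frac1{\rho_i}\sum_{j\in\mathcal N_i}w_{ij}(\hat x_{ij,k}-\hat x_{ji,k}),\qquad y_{i,k+1}=y_{i,k}+\theta q_{i,k}.
\end{equation}
The compression noise grows with the distance between the state and the reference. We therefore damp this distance, by coupling the state to a noiseless version $s_{i,k}$ of the reference. With an estimate $g_{i,k}$ of $\nabla\phi_i$, defined below, the primal update is
\begin{equation}\label{eq:primal}
\begin{aligned}
x_{i,k+1}&=x_{i,k}-\eta\big(g_{i,k}/\rho_i+\sigma x_{i,k}+y_{i,k+1}+\gamma q_{i,k}\big)-\alpha(x_{i,k}-s_{i,k}),\\
s_{i,k+1}&=s_{i,k}+\alpha(x_{i,k}-s_{i,k}).
\end{aligned}
\end{equation}
The coupling absorbs the noise, as negative momentum does in \cite{adiana}. It also cancels in the sum $x_{i,k}+s_{i,k}$, which will let us show that it does not slow down the dual variables.

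\paragraph{Communication efficiency 2}
The number of rounds also depends on the weights. The simplest choice is \textit{unit weights}: $\rho_i=1$, and $w_{ij}=1$ on all edges. The second choice, \textit{tree weights}, adapts a construction for fast mixing Markov chains \cite{olesker} to unequal $L_i$. Take a breadth-first spanning tree with any root, let $\mathcal T_i$ consist of $i$ and its descendants, and put $\omega_i=1+L_i/(\kappa\mu)$. Give weight zero to the edges outside the tree, and set
\begin{equation}\label{eq:tree}
w_{i,\mathrm{parent}(i)}=\sum_{l\in\mathcal T_i}\omega_l,\qquad
\tilde\rho_i=\omega_i+\frac1{2D}\sum_jw_{ij},\qquad
\rho_i=\frac{N\tilde\rho_i}{\sum_l\tilde\rho_l}.
\end{equation}
These weights are computed once, by exchanging scalars. Lemma~\ref{lem:tree} shows that they are admissible.

\paragraph{Computational efficiency}
We use a loopless Katyusha estimator \cite{katyusha,loopless}, with a snapshot $r_{i,k}$ and a momentum point $v_{i,k}$. Each index $h$ enters the batch $\mathcal B_{i,k}$ independently with probability $\pi_i$, and
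\begin{align}
z_{i,k}&=\delta x_{i,k}+\tfrac{\pi_i}2r_{i,k}+\big(1-\delta-\tfrac{\pi_i}2\big)v_{i,k},\label{eq:z}\\
g_{i,k}&=\nabla f_i(r_{i,k})+\frac1{\pi_im_i}\sum_{h\in\mathcal B_{i,k}}\big(\nabla f_{i,h}(z_{i,k})-\nabla f_{i,h}(r_{i,k})\big)-\sigma z_{i,k}.\label{eq:g}
\end{align}
The batch size takes the place of the number of local steps in \cite{ren}. When few rounds are needed the batches are large, and when many are needed most batches are empty.

All parameters are determined by three numbers $T,\alpha,a$, specified in the theorems, through
\begin{equation}\label{eq:params}
\delta=\frac1{36T},\quad \eta=\frac\delta\sigma,\quad \theta=\frac{\delta L}{\lambda_l},\quad \gamma=a\theta,\quad
\pi_i=\min\Big\{1,\ \delta\Big(1+18\sqrt{\kappa_i/m_i}\Big)\Big\}.
\end{equation}
Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[!ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
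\Require Weights $w_{ij},\rho_i$ and parameters \eqref{eq:params}. Set $x_{i,0}=y_{i,0}=s_{i,0}=v_{i,0}=r_{i,0}=u_{ij,0}=0$ and store $\nabla f_i(0)$.
\For{$k=0,1,\dots$, each agent $i$}
\Statex\quad\ // communication
\State Send $\C_{ij,k}(x_{i,k}-u_{ij,k})$ to each $j\in\mathcal N_i$ and receive the message of $j$
\State Apply \eqref{eq:compress} to both directions of each link, then apply \eqref{eq:dual}
\Statex\quad\ // local computation
\State Draw $\mathcal B_{i,k}$, compute \eqref{eq:z} and \eqref{eq:g}, then apply \eqref{eq:primal}
\Statex\quad\ // auxiliary update
\State Set $v_{i,k+1}=z_{i,k}+\delta(x_{i,k+1}-x_{i,k})$
\State With probability $\pi_i$ set $r_{i,k+1}=v_{i,k}$ and store $\nabla f_i(v_{i,k})$; otherwise set $r_{i,k+1}=r_{i,k}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Our assumptions on the compressors are those of \cite{ren}, with no upper limit on $p$.

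\begin{assumption}\label{as:comp}
For some $p\ge1$ and all $x\in\R^n$, $\E[\C_{ij,k}(x)]=x$ and $\E|\C_{ij,k}(x)|^2\le p|x|^2$.
\end{assumption}

\begin{assumption}\label{as:indep}
The compressors are drawn afresh in each round, and those of different agents are independent.
\end{assumption}

An agent may use the same draw on all its links. In that case it broadcasts a single message per round. All proofs are in the Appendix.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:costs}--\ref{as:indep} hold. Run \alg with $T=p\sqrt{\chi L/\mu}$, $\alpha=1/(12p)$ and $a=1$. Then, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\frac1N\sum_i\E|x_{i,k}-x^*|^2\le48R^2\Big(1-\frac1{288T}\Big)^k .
\end{equation}
An $\eps$-solution is reached after $\lceil288\,T\log(48/\eps)\rceil$ rounds, during which agent $i$ evaluates
\begin{equation}\label{eq:grads}
O\big((m_i+\sqrt{m_i\kappa_i})\log(1/\eps)\big)
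\end{equation}
component gradients in expectation, with an absolute implied constant. Unit weights give $T=p\sqrt{\kappa_u\chi}$, and tree weights give $T\le6pD\sqrt\kappa$.
\end{theorem}

Independent errors on different links partly cancel. As in randomized gossip \cite{even,dadao}, the gain is measured by effective resistances. Let $\mathsf R_{ij}=(\mathbf 1_i-\mathbf 1_j)^\top\mathsf L^\dagger(\mathbf 1_i-\mathbf 1_j)$, where $\mathsf L$ is the $N\times N$ Laplacian of $\mathcal G$ and $\mathbf 1_i$ is the $i$-th basis vector.

\begin{theorem}\label{th:links}
Let Assumptions~\ref{as:costs}--\ref{as:comp} hold, with compressors drawn afresh in each round, and use unit weights. Then \eqref{eq:rate} and \eqref{eq:grads} also hold in each of the following cases.
\begin{itemize}
\item[(i)] The compressors are independent across ordered pairs $(i,j)$, and
\[
\alpha=\frac1{12p},\qquad a=1,\qquad T=p+\sqrt{\frac{\kappa_u(\lambda_u+p^2\nu)}{\lambda_l}},\qquad\text{where }\nu=\max_i\sum_{j\in\mathcal N_i}\mathsf R_{ij}.
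\]
\item[(ii)] The compressors are random linear maps with $\C_{ij,k}=\C_{ji,k}$, independent across edges. The references are kept at $u_{ij,k}=0$, and
\[
\alpha=\frac1{12},\qquad a=1+p\max_{\{i,j\}\in\mathcal E}\mathsf R_{ij},\qquad T=\sqrt{\frac{\kappa_u\,a\,(\lambda_u+2p)}{\lambda_l}} .
\]
\end{itemize}
\end{theorem}

The lower bound concerns \textit{linear-span methods}, in the spirit of \cite{scaman,he}. Each agent holds a set of vectors, initially $\{0\}$. Between rounds it may add any finite number of linear combinations, local gradients and local proximal points of vectors it holds. The coefficients may be adaptive or random. In each round it passes one held vector per neighbor through the compressor, and both ends keep the result. Its output is a held vector. The \textit{erasure compressor} returns $px$ with probability $1/p$ and $0$ otherwise. It is linear and satisfies Assumption~\ref{as:comp}.

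\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:graph} hold, and let $\mathcal S_0,\mathcal S_1\subset\mathcal V$ have $N_0$ agents each and be at distance $D_0\ge1$. Let $p\ge1$, $\kappa\ge2$ and $\eps\le(\kappa N)^{-30}$. There are a dimension $n$ and quadratic costs satisfying Assumption~\ref{as:costs} with this $\kappa$ for which the following holds. With erasure compressors drawn afresh in each round, every linear-span method needs at least
\begin{equation}\label{eq:lower}
\frac{D_0\sqrt\kappa}{24}\,\max\Big\{1,\frac p{6d_u}\Big\}\log\frac1\eps
\end{equation}
rounds to output an $\eps$-solution. If $N_0\ge N/4$, the costs also satisfy $\kappa_u\le2\kappa$.
\end{theorem}

Take $\mathcal S_0$ and $\mathcal S_1$ to be two single agents at distance $D$. Then Theorems~\ref{th:main} and~\ref{th:lower} differ by a factor $O(\min\{p,d_u\})$. Hence, on every graph of bounded degree and for small $\eps$, the optimal number of rounds in the worst case over costs and compressors is
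\[
\Theta\big(pD\sqrt\kappa\,\log(1/\eps)\big).
\]
\alg attains it together with \eqref{eq:grads}, which for convex losses is the order of the lower bound for incremental methods with exact messages \cite{hendrikx}.

\section{Complexity Results}
We now evaluate the bounds on concrete networks and set them against earlier guarantees. The comparison is analytical, and factors $\log(1/\eps)$ are omitted.

\subsection{\alg performance}
Both compressors tested in \cite{ren} are covered at every level of compression. The $b$-bit quantizer, with a fresh dither on each link, falls under Theorem~\ref{th:links}(i). Rand-$k$ has $p=n/k$, and it falls under Theorem~\ref{th:links}(ii) when the two ends of each edge share a seed.

\textit{Complete graph.} Here $\lambda_l=\lambda_u=N$ and $\mathsf R_{ij}=2/N$. Case (i) gives $O(p+\sqrt{\kappa_u}(1+p/\sqrt N))$ rounds. This order is optimal for server-based methods \cite{he}, and here it is reached with every message compressed. Case (ii) gives $O(\sqrt{\kappa_u}(1+p/N))$.

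\textit{Rings of any even degree $d$.} Place $\ell$ groups of $d/2$ agents on a cycle, with $\ell$ a multiple of $4$, and link each agent to all agents in the two adjacent groups. The ordinary ring is $d=2$. We have $\lambda_u=2d$ and $\lambda_l=d(1-\cos(2\pi/\ell))$, so $\chi=\Theta(\ell^2)$. The edge resistances are equal by symmetry and sum to $N-1$, so $\mathsf R_{ij}<2/d$. Theorem~\ref{th:links} gives
\[
\text{(i)}\quad O\big(p+\sqrt{\kappa_u\chi}\,(1+p/\sqrt d)\big),\qquad\qquad
\text{(ii)}\quad O\big(\sqrt{\kappa_u\chi}\,(1+p/d)\big).
\]
Theorem~\ref{th:lower}, applied to two opposite arcs of $\ell/4$ groups, gives $\Omega(\sqrt{\kappa_u\chi}\,(1+p/d))$. Thus (ii) is tight for all $\ell$, $d$ and $p$, and the case $d=2$ shows that the bound $p\sqrt{\kappa_u\chi}$ of Theorem~\ref{th:main} is tight as well. In particular, Rand-$k$ with $p=d$ shortens each message by a factor $d$ without changing the order of rounds or of gradients.

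\subsection{Comparison}
Table~\ref{tab} assumes $m_i=m$ and convex losses with a common smoothness constant, so that we may take $\kappa=\kappa_u=\kappa_i$. It lists worst cases over graphs with a given $\chi$.

\begin{table}[!ht]
\centering
\caption{Orders of the two costs, without the factor $\log(1/\eps)$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
Algorithm & Compression & Rounds & Gradients per agent\\
\hline
LT-ADMM-CC \cite{ren} & $p<7/5$ & not explicit & not explicit\\
Option D of \cite{lessbit} & any $p$ & $m+p\kappa\chi$ & same as rounds\\
Prox-LEAD SAGA \cite{proxlead} & any $p$ & $m+p(\kappa+\chi)+p\sqrt{p-1}\,\kappa\chi$ & same as rounds\\
Ascent-gossip \cite{ascent} & any $p$ & $p\sqrt\chi\log(2\chi)$ & averaging only\\
Accelerated VR-EXTRA \cite{lilinfang} & none & $\sqrt{\kappa\chi}$ & $m+\sqrt{m\kappa}$\\
\hline
\alg & any $p$ & $p\sqrt\kappa\,\min\{\sqrt\chi,D\}$ & $m+\sqrt{m\kappa}$\\
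\hline
\end{tabular}
\end{table}

Compared with \cite{lessbit}, the product $\kappa\chi$ is replaced by its square root. The rounds no longer depend on $m$, and the gradients no longer depend on $p$ or on the graph. That paper also has a graph-dependent bound, which for unit weights reads $m+p+\kappa(\chi+p/\lambda_l)$. On vertex-transitive graphs $\nu<2$, so the bound of Theorem~\ref{th:links}(i) is never of larger order there. For averaging, where $\kappa=1$, Theorem~\ref{th:main} removes the factor $\log\chi$ from \cite{ascent}. However, \cite{ascent} also allows biased compressors, which we do not treat.

\section{Concluding Remarks}
Unbiased compression of any strength is compatible with the optimal order of gradient evaluations. On every graph of bounded degree, the same algorithm also uses the optimal order of rounds. Two questions remain open. For nonlinear compressors on rings of large degree $d$, our upper bound contains $p/\sqrt d$ and an additive $p$, whereas the lower bound contains only $p/d$. Moreover, the tuning \eqref{eq:params} uses the constants of the problem, and an adaptive version would be useful.

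\appendix
\section{Appendix}
We prove Theorems~\ref{th:main} and~\ref{th:links} together, and then Theorem~\ref{th:lower}.

\subsection{Preliminary transformation}
On stacked vectors we use the inner product $\ip{\bX}{\bX'}=\sum_i\rho_ix_i^\top x_i'$ and its norm $\norm\cdot$. Then $\bL$ is self-adjoint, and
\[
\norm\bX_\bL^2:=\ip\bX{\bL\bX}=\sum_{\{i,j\}\in\mathcal E}w_{ij}|x_i-x_j|^2 .
\]
Its range is $\mathcal R=\{\bY:\sum_i\rho_iy_i=0\}$, and $\Pi=\bL^\dagger\bL$ is the orthogonal projection on $\mathcal R$. With $\norm\bY_\dagger^2=\ip\bY{\bL^\dagger\bY}$ we have
\begin{equation}\label{eq:norms}
\norm{\bL\bX}_\dagger=\norm\bX_\bL,\qquad
\lambda_l^2\norm{\bL^\dagger\bY}^2\le\lambda_l\norm\bY_\dagger^2\le\norm\bY^2,\qquad
\norm\bY^2\le\lambda_u\norm\bY_\dagger^2\ \text{ if }\bY\in\mathcal R .
\end{equation}

Let $b=\lambda_u+2p$ in Theorem~\ref{th:links}(ii), and $b=\lambda_u$ otherwise. Since $\mathsf R_{ij}\le2/\lambda_l$ for unit weights, in all three cases we have $a\ge1$ and $a\lambda_l\le b$. Also $T\ge1/(12\alpha)$ and $T^2\ge Lab/(\mu\lambda_l)\ge a^2$. Hence \eqref{eq:params} gives
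\begin{equation}\label{eq:small}
\delta\le\frac\alpha3\le\frac1{36},\qquad \delta a\le\frac1{36},\qquad
L\delta\eta\le\eta\theta\lambda_u\le\eta\gamma b\le\frac1{648},\qquad \delta\le\pi_i\le1 .
\end{equation}

Define $\psi_i(x)=\Br_{\phi_i}(x,x^*)$. This function is convex and $L_i$-smooth, with minimum $\psi_i(x^*)=0$. Strong convexity gives $\Br_{f_i}(x,x')\ge\sigma|x-x'|^2$, so
\begin{equation}\label{eq:breg}
\Br_{\psi_i}(x,x')=\Br_{f_i}(x,x')-\tfrac\sigma2|x-x'|^2\ge\tfrac12\Br_{f_i}(x,x').
\end{equation}
Let $y_i^*=-\nabla\phi_i(x^*)/\rho_i-\sigma x^*$. Then $\sum_i\rho_iy_i^*=-\sum_i\nabla f_i(x^*)=0$.

We fix a round $k$, drop its index, and mark round $k+1$ by a superscript $+$. In all one-step estimates, $\E$ is conditional on the past. From now on, stacked vectors denote errors:
\begin{gather*}
\bX=\col\{x_i-x^*\},\qquad \bS=\col\{s_i-x^*\},\qquad \bY=\col\{y_i-y_i^*\},\qquad \bq=\col\{q_i\},\\
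\bG=\col\{(g_i-\nabla\phi_i(x^*))/\rho_i\},\qquad \bar\bG=\E\bG=\col\{\nabla\psi_i(z_i)/\rho_i\},\qquad \be=\bX-\bS .
\end{gather*}
The algorithm reads
\begin{equation}\label{eq:compact}
\bD:=\bX^+-\bX=-\eta(\bG+\sigma\bX+\bY^++\gamma\bq)-\alpha\be,\qquad
\bS^+=\bS+\alpha\be,\qquad \bY^+=\bY+\theta\bq .
\end{equation}
By \eqref{eq:dual}, $\E\bq=\bL\bX$ and $\bq\in\mathcal R$. Therefore $\bY\in\mathcal R$ in every round.

\subsection{Key bounds}
We first control the compression error.

\begin{lemma}\label{lem:comp}
There are nonnegative functions $J,U$ of the current state, with $U=0$ at $k=0$, such that
\begin{gather}
\E\norm\bq_\dagger^2\le a(\norm\bX_\bL^2+J),\qquad \E\norm\bq^2\le b(\norm\bX_\bL^2+J),\label{eq:q}\\
\gamma J+\E U^+\le\Big(1-\frac\alpha2\Big)U+\frac\alpha{18\eta}\norm\be^2 .\label{eq:U}
\end{gather}
\end{lemma}

\begin{proof}
The errors $\epsilon_{ij}=\hat x_{ij}-x_i$ have mean zero, and $\E|\epsilon_{ij}|^2\le p|x_i-u_{ij}|^2$. Put $\xi_{ij}=\epsilon_{ij}-\epsilon_{ji}$ and $\bxi=\bq-\bL\bX$. Then
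\[
\E\norm\bq_\dagger^2=\norm\bX_\bL^2+\E\norm\bxi_\dagger^2,\qquad
\E\norm\bq^2\le\lambda_u\norm\bX_\bL^2+\E\norm\bxi^2 .
\]
In both cases of Theorem~\ref{th:links}, $\bxi=\sum_{\{i,j\}\in\mathcal E}(\mathbf 1_i-\mathbf 1_j)\otimes\xi_{ij}$ has independent centered summands. So
\begin{equation}\label{eq:res}
\E\norm\bxi_\dagger^2=\sum_{\{i,j\}\in\mathcal E}\mathsf R_{ij}\,\E|\xi_{ij}|^2,\qquad
\E\norm\bxi^2=2\sum_{\{i,j\}\in\mathcal E}\E|\xi_{ij}|^2 .
\end{equation}
In case (ii), linearity gives $\xi_{ij}=\C_{ij}(x_i-x_j)-(x_i-x_j)$, so $\E|\xi_{ij}|^2\le p|x_i-x_j|^2$. The lemma then holds with $J=U=0$.

In the other two cases $a=1$, $b=\lambda_u$, and $\E|\xi_{ij}|^2=\E|\epsilon_{ij}|^2+\E|\epsilon_{ji}|^2$ by independence. For Theorem~\ref{th:links}(i), let $\nu_{ij}=\mathsf R_{ij}$. For Theorem~\ref{th:main}, let $\nu_{ij}=w_{ij}$ and $\nu=\lambda_u$. In the latter case we replace \eqref{eq:res} as follows. Writing $\bL^\dagger\bxi=\col\{x_i'\}$, the Cauchy--Schwarz inequality gives
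\[
\norm\bxi_\dagger^2=\sum_{\{i,j\}\in\mathcal E}w_{ij}\,\xi_{ij}^\top(x_i'-x_j')\le\Big(\sum_{\{i,j\}\in\mathcal E}w_{ij}|\xi_{ij}|^2\Big)^{1/2}\norm\bxi_\dagger .
\]
Define
\[
J=p\sum_i\sum_{j\in\mathcal N_i}\nu_{ij}|x_i-u_{ij}|^2,\qquad
U=\frac{4\gamma p}\alpha\sum_i\sum_{j\in\mathcal N_i}\nu_{ij}|u_{ij}-s_i|^2 .
\]
In both cases $\E\norm\bxi_\dagger^2\le J$. Together with $\norm\bq^2\le\lambda_u\norm\bq_\dagger^2$, this proves \eqref{eq:q}.

In both cases we also have $\sum_j\nu_{ij}\le\nu\rho_i$. For Theorem~\ref{th:main}, this follows from the Rayleigh quotient of a vector supported on agent $i$. From $|x_i-u_{ij}|^2\le2|u_{ij}-s_i|^2+2|x_i-s_i|^2$ we get
\[
\gamma J\le\tfrac\alpha2U+2\gamma p\nu\norm\be^2 .
\]
Next, $u_{ij}^+-s_i^+=(1-\alpha)(u_{ij}-s_i)+\alpha\epsilon_{ij}$ and $2p\alpha^2=\alpha/6$. Therefore
\[
\E|u_{ij}^+-s_i^+|^2\le\big((1-\alpha)^2+\tfrac\alpha6\big)|u_{ij}-s_i|^2+\tfrac\alpha6|x_i-s_i|^2 ,
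\]
and so $\E U^+\le(1-\alpha)U+\gamma p\nu\norm\be^2$. Finally, $T^2\ge p^2\nu L/(\mu\lambda_l)$ gives $3\eta\gamma p\nu\le6\delta^2T^2/p=\alpha/18$. Adding the bounds on $\gamma J$ and $\E U^+$ proves \eqref{eq:U}.
\end{proof}

The next lemma adapts the coupling argument of \cite{katyusha,loopless} to our estimator. Let
\[
P=\sum_iP_i,\qquad P_i=\frac1\delta\psi_i(v_i)+\frac{\pi_i+\delta}{2\pi_i\delta}\psi_i(r_i)\le\frac{\psi_i(v_i)+\psi_i(r_i)}\delta .
\]

\begin{lemma}\label{lem:grad}
It holds that
\[
\E P^+\le\Big(1-\frac\delta2\Big)P+\E\ip{\bar\bG}{\bX^+}-\frac{\norm{\bar\bG}^2}{2L}+\frac{L\delta}2\E\norm\bD^2-5\eta\,\E\norm{\bG-\bar\bG}^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$, omit it from the iterates and from $\psi_i$, and put $c=\pi_i/2$. By \eqref{eq:z},
\[
\delta(x-x^*)=\delta(z-x^*)+c(z-r)+(1-\delta-c)(z-v).
\]
Multiply by $\nabla\psi(z)^\top$ and use $\nabla\psi(z)^\top(z-x')=\psi(z)-\psi(x')+\Br_\psi(x',z)$ for $x'=x^*,r,v$. Convexity and smoothness give \cite[Theorem 2.1.5]{nesterov}
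\begin{gather*}
\Br_\psi(v,z)\ge0,\qquad \Br_\psi(x^*,z)\ge\frac{|\nabla\psi(z)|^2}{2L_i},\\
\psi(v^+)\le\psi(z)+\delta\nabla\psi(z)^\top(x^+-x)+\frac{L_i\delta^2}2|x^+-x|^2 .
\end{gather*}
Since $1-\delta-c\ge0$, these combine to
\begin{multline}\label{eq:coupling}
\frac{\psi(v^+)-c\psi(r)-(1-\delta-c)\psi(v)}\delta\\
\le\nabla\psi(z)^\top(x^+-x^*)-\frac{|\nabla\psi(z)|^2}{2L_i}+\frac{L_i\delta}2|x^+-x|^2-\frac c\delta\Br_\psi(r,z).
\end{multline}
We have $\E\psi(r^+)=(1-\pi_i)\psi(r)+\pi_i\psi(v)$. So the left side of \eqref{eq:coupling} has expectation
\[
\E P_i^+-P_i+\tfrac12\big(\psi(v)+\psi(r)\big)\ \ge\ \E P_i^+-(1-\tfrac\delta2)P_i .
\]
For the variance, independent sampling, \eqref{eq:es} and \eqref{eq:breg} give
\[
\E|g-\E g|^2=\frac{1-\pi_i}{\pi_im_i^2}\sum_h|\nabla f_{i,h}(z)-\nabla f_{i,h}(r)|^2\le\frac{4\mu\kappa_i(1-\pi_i)}{\pi_im_i}\Br_\psi(r,z).
\]
Using $\rho_i\ge1/4$ and $\eta\mu=2\delta$, we obtain
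\[
\frac{5\eta}{\rho_i}\E|g-\E g|^2\le\frac{160\,\delta\kappa_i(1-\pi_i)}{\pi_im_i}\Br_\psi(r,z)\le\frac c\delta\Br_\psi(r,z),
\]
because either $\pi_i=1$ or $\pi_i^2\ge324\,\delta^2\kappa_i/m_i$. Insert this in \eqref{eq:coupling}, use $L_i\le L\rho_i$, take expectations and sum over $i$.
\end{proof}

We now compute the change of the quadratic energy
\[
Q=\frac{\norm\bX^2+\norm\bS^2}{2\eta}+\frac{\norm\bY_\dagger^2}{2\theta}.
\]

\begin{lemma}\label{lem:energy}
Let $\bd=\bG-\bar\bG+\sigma\bX+\gamma\bq+\frac\alpha\eta\be$. Then
\begin{align*}
\E\big[Q^++\ip{\bX^+}{\bY^+}\big]={}&Q+\ip\bX\bY-\sigma\norm\bX^2-\gamma\norm\bX_\bL^2-\frac\alpha\eta\Big(1-\frac\alpha2\Big)\norm\be^2\\
&+\frac\theta2\E\norm\bq_\dagger^2-\E\ip{\bar\bG}{\bX^+}-\E\ip\bd\bD-\frac{\E\norm\bD^2}{2\eta}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:compact} and $\bY\in\mathcal R$,
\begin{align*}
\frac{\norm{\bX^+}^2-\norm\bX^2}{2\eta}&=-\ip{\bar\bG+\bY^+}{\bX^+}-\ip\bd{\bX+\bD}-\frac{\norm\bD^2}{2\eta},\\
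\frac{\norm{\bS^+}^2-\norm\bS^2}{2\eta}&=\frac\alpha\eta\ip\be\bS+\frac{\alpha^2}{2\eta}\norm\be^2,\\
\frac{\E\norm{\bY^+}_\dagger^2-\norm\bY_\dagger^2}{2\theta}&=\ip\bX\bY+\frac\theta2\E\norm\bq_\dagger^2 .
\end{align*}
Take expectations, add, and use $\E\ip\bd\bX=\sigma\norm\bX^2+\gamma\norm\bX_\bL^2+\frac\alpha\eta\ip\be\bX$.
\end{proof}

The last bound of this subsection concerns the weights.

\begin{lemma}\label{lem:tree}
The tree weights \eqref{eq:tree} satisfy $\rho_i\ge1/4$, $L\le4\kappa\mu$ and $\chi\le8D^2$.
\end{lemma}

\begin{proof}
We have $\sum_l\omega_l=2N$, and each $\omega_l$ contributes to the weights of at most $D$ edges. So the edge weights sum to at most $2ND$, and $\sum_l\tilde\rho_l\le4N$. Hence $\rho_i\ge\omega_i/4$, which gives the first two claims.

Let $i$ have parent $i'$. By the same count, the edges that touch $\mathcal T_i$ have total weight at most $Dw_{ii'}$. Thus $\sum_{l\in\mathcal T_i}\tilde\rho_l\le2w_{ii'}$. Take any $\mathbf Z=\col\{\zeta_l\}\in\mathcal R$. Its $\tilde\rho$-weighted mean is zero. Applying Cauchy--Schwarz along the paths to the root,
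\[
\sum_l\tilde\rho_l|\zeta_l|^2\le\sum_l\tilde\rho_l|\zeta_l-\zeta_{\rm root}|^2\le D\sum_{i\ne\rm root}|\zeta_i-\zeta_{i'}|^2\sum_{l\in\mathcal T_i}\tilde\rho_l\le2D\norm{\mathbf Z}_\bL^2 .
\]
Conversely, $\norm{\mathbf Z}_\bL^2\le2\sum_l\sum_jw_{lj}|\zeta_l|^2\le4D\sum_l\tilde\rho_l|\zeta_l|^2$. Since $\rho$ is proportional to $\tilde\rho$, we get $\chi\le8D^2$.
\end{proof}

\subsection{Deviation of the dual variables from their optimal values}
Lemma~\ref{lem:energy} contains no decrease in $\bY$. We obtain one from a cross term, a device used for continuous-time primal-dual dynamics in \cite{quli}. We build it on $\bX+\bS$, in which the damping cancels:
\[
M=\frac\sigma\theta\ip{\bX+\bS}{\bL^\dagger\bY}.
\]

\begin{lemma}\label{lem:cross}
It holds that
\[
\E M^+\le M-\frac\delta{2\theta}\norm\bY_\dagger^2+\frac3{2L}\norm{\bar\bG}^2+3\sigma\norm\bX^2+\sigma\norm\be^2+\frac\gamma6\norm\bX_\bL^2+\sigma\E\ip{\bL^\dagger\bq}\bD .
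\]
\end{lemma}

\begin{proof}
By \eqref{eq:compact} and $\eta\sigma=\delta$,
\[
M^+-M=-\frac\delta\theta\ip{\bY+\bG+\sigma\bX+(\theta+\gamma)\bq}{\bL^\dagger\bY}+\sigma\ip{2\bX-(1-\alpha)\be+\bD}{\bL^\dagger\bq}.
\]
Let $\mathbf c=\bar\bG+\sigma\bX+(\theta+\gamma)\bL\bX$. The first term has expectation at most $\frac\delta{2\theta}(\norm{\mathbf c}_\dagger^2-\norm\bY_\dagger^2)$. Using \eqref{eq:norms}, $\theta\lambda_l=\delta L$ and $\theta\le\gamma=a\theta$, and then $\sigma\le L/2$ and \eqref{eq:small},
\[
\frac\delta{2\theta}\norm{\mathbf c}_\dagger^2\le\frac3{2L}\big(\norm{\bar\bG}^2+\sigma^2\norm\bX^2\big)+6\delta a\gamma\norm\bX_\bL^2
\le\frac3{2L}\norm{\bar\bG}^2+\frac{3\sigma}4\norm\bX^2+\frac\gamma6\norm\bX_\bL^2 .
\]
For the second term, $\E\bL^\dagger\bq=\Pi\bX$ and
\[
\ip{2\bX-(1-\alpha)\be}{\Pi\bX}\le2\norm\bX^2+\norm\be\norm\bX\le\tfrac94\norm\bX^2+\norm\be^2 .\qedhere
\]
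\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:links}}
Define $W=Q+P+U$ and $V=W+\ip\bX\bY+M/6$.

\textit{Step 1: $V$ is comparable to $W$.} By the arithmetic-geometric mean inequality, $\norm\bX\norm\bY_\dagger\le\sqrt{\eta\theta}\,Q$ and $\norm{\bX+\bS}\norm\bY_\dagger\le\sqrt{2\eta\theta}\,Q$. Then \eqref{eq:norms} and \eqref{eq:small} give
\[
|\ip\bX\bY|\le\sqrt{\eta\theta\lambda_u}\,Q\le\frac Q{25},\qquad
|M|\le\frac\sigma\theta\sqrt{\frac{2\eta\theta}{\lambda_l}}\,Q=\sqrt{\frac\mu L}\,Q\le Q .
\]
Hence $\frac34W\le V\le\frac54W$.

\textit{Step 2: $V$ contracts.} Add \eqref{eq:U}, Lemma~\ref{lem:grad}, Lemma~\ref{lem:energy}, and one sixth of Lemma~\ref{lem:cross}. The terms $\E\ip{\bar\bG}{\bX^+}$ cancel. Since $L\delta\eta\le1/2$, the terms that contain $\bD$ are at most the expectation of
\begin{align*}
-\frac{\norm\bD^2}{4\eta}-\ip{\bd-\tfrac\sigma6\bL^\dagger\bq}\bD
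&\le\eta\norm{\bd-\tfrac\sigma6\bL^\dagger\bq}^2\\
&\le5\eta\norm{\bG-\bar\bG}^2+5\delta\sigma\norm\bX^2+5\eta\gamma^2\norm\bq^2+\frac{5\alpha^2}\eta\norm\be^2+\frac\theta{12}\norm\bq_\dagger^2 .
\end{align*}
The last term uses \eqref{eq:norms} and $\eta\sigma^2/\lambda_l=\theta\sigma/L\le\theta/2$. The gradient variance cancels against Lemma~\ref{lem:grad}. By \eqref{eq:q} and \eqref{eq:small}, the terms in $\bq$ total
\[
\frac{7\theta}{12}\E\norm\bq_\dagger^2+5\eta\gamma^2\E\norm\bq^2\le\Big(\frac7{12}+\frac5{648}\Big)\gamma(\norm\bX_\bL^2+J)\le\frac{2\gamma}3\norm\bX_\bL^2+\gamma J,
\]
and $\gamma J$ cancels against \eqref{eq:U}. The remaining coefficients are
\begin{align*}
\norm{\bar\bG}^2:&\quad -\tfrac1{2L}+\tfrac1{4L}\le0,\\
\norm\bX_\bL^2:&\quad \gamma\big(-1+\tfrac1{36}+\tfrac23\big)\le0,\\
\norm\bX^2:&\quad \sigma\big(-1+\tfrac12+5\delta\big)\le-\tfrac\sigma3,\\
\norm\be^2:&\quad \tfrac1\eta\big(-\alpha+\tfrac{11}2\alpha^2+\tfrac\delta6+\tfrac\alpha{18}\big)\le\tfrac\alpha\eta\big(-1+\tfrac{11}{24}+\tfrac19\big)\le-\tfrac\alpha{3\eta}\le-\sigma .
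\end{align*}
Therefore
\[
\E V^+\le V-\frac\sigma3\norm\bX^2-\sigma\norm\be^2-\frac\delta{12\theta}\norm\bY_\dagger^2-\frac\delta2P-\frac\alpha2U .
\]
Now $\norm\bX^2+\norm\bS^2\le3\norm\bX^2+2\norm\be^2\le9(\frac13\norm\bX^2+\norm\be^2)$ and $\sigma=\delta/\eta$. With Step~1 this yields
\[
\E V^+\le V-\frac\delta6W\le\Big(1-\frac\delta8\Big)V .
\]
Iterating with total expectations gives $\E W_k\le\frac53(1-\delta/8)^kW_0$. Since $\rho_i\ge1/4$,
\begin{equation}\label{eq:almost}
\sum_i\E|x_{i,k}-x^*|^2\le8\eta\,\E W_k\le\frac{40}3\Big(1-\frac\delta8\Big)^k\eta W_0 .
\end{equation}

\textit{Step 3: the initial value.} We have $U_0=0$ and $\norm{\bX_0}^2=\norm{\bS_0}^2=N|x^*|^2$. Smoothness gives $\eta P_0\le\frac2\sigma\sum_i\psi_i(0)\le\frac2\mu\sum_iL_i|x^*|^2$. Moreover $\bY_0=\Pi\col\{\nabla\phi_i(x^*)/\rho_i\}$, so
\[
\frac\eta{2\theta}\norm{\bY_0}_\dagger^2\le\frac1{\mu L}\sum_i\frac{|\nabla\phi_i(x^*)|^2}{\rho_i}\le\frac1\mu\sum_i\frac{|\nabla\phi_i(x^*)|^2}{L_i}\le\frac2\mu\sum_i\frac{|\nabla f_i(x^*)|^2}{L_i}+\frac N2|x^*|^2 .
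\]
Thus $\eta W_0\le2NR^2+\frac32N|x^*|^2\le\frac72NR^2$, and \eqref{eq:almost} gives \eqref{eq:rate}.

\textit{Step 4: the costs.} By \eqref{eq:rate}, $K=\lceil288\,T\log(48/\eps)\rceil$ rounds suffice. Agent $i$ evaluates $m_i$ component gradients at the start. In each round it evaluates, in expectation, $2\pi_im_i$ for the batch and $\pi_im_i$ for the snapshot. The total is at most
\[
m_i+3\delta K\big(m_i+18\sqrt{m_i\kappa_i}\big),\qquad\text{where }\delta K\le8\log(48/\eps)+1 .
\]
This proves \eqref{eq:grads}. Finally, unit weights give $L/\mu=\kappa_u$, and for tree weights Lemma~\ref{lem:tree} gives $p\sqrt{\chi L/\mu}\le\sqrt{32}\,pD\sqrt\kappa\le6pD\sqrt\kappa$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
We split Nesterov's chain \cite{nesterov} between two distant sets, as in \cite{scaman}. The compressor then delays progress along the chain at random, as in the server-based bound of \cite{he}. An analogous bound for online regret is in \cite{yang}.

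\textit{The instance.} Let $\tau=\frac{\sqrt\kappa}{12}\log\frac1\eps$, $t_0=\lfloor\tau\rfloor$ and $n=2t_0$. The condition on $\eps$ gives $\tau\ge2\log_2(2N)\ge4$, so
\begin{equation}\label{eq:t0}
t_0-1\ge\tau/2\ge\log_2(2N).
\end{equation}
Write $x[1],\dots,x[n]$ for the coordinates of $x$, with the conventions $x[0]=1$ and $x[n+1]=0$. Let $\beta=N(\kappa-1)\mu/(4N_0)$. For $c\in\{0,1\}$ and $i\in\mathcal S_c$, set
\[
f_i(x)=\frac\mu2|x|^2+\frac\beta2\sum_{0\le t\le n,\ t\equiv c\ (\mathrm{mod}\ 2)}\big(x[t]-x[t+1]\big)^2,\qquad L_i=\mu+2\beta .
\]
For the other agents set $f_i=\frac\mu2|\cdot|^2$ and $L_i=\mu$. Take $f_{i,h}=f_i$ for all $h$. The average of the $L_i/\mu$ is $\kappa$, and $\kappa_u\le2\kappa$ if $N_0\ge N/4$.

The optimality conditions are $x[t-1]+x[t+1]=(2+\frac4{\kappa-1})x[t]$ for $1\le t\le n$. Define $\zeta>0$ by $2\cosh\zeta=2+\frac4{\kappa-1}$. Then $\zeta^2\le\frac4{\kappa-1}\le\frac9\kappa$, and
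\[
x^*[t]=e^{-t\zeta}\,\frac{1-e^{-2(n+1-t)\zeta}}{1-e^{-2(n+1)\zeta}} .
\]
Since $n+1-t_0\ge(n+1)/2$ and $u\mapsto1-e^{-u}$ is concave and increasing, $x^*[t_0]\ge\frac12e^{-t_0\zeta}\ge\frac12\eps^{1/4}$.

Next, $\sum_if_i(x^*)\le\sum_if_i(0)\le N\kappa\mu/8$, which gives $|x^*|^2\le\kappa/4$. Each $f_i$ is nonnegative, so $|\nabla f_i(x^*)|^2\le2L_if_i(x^*)$. Hence $R^2\le\kappa^2/4+\kappa/4\le\kappa^2/2$.

\textit{Progress requires long chains.} The \textit{level} of an agent is the largest index of a nonzero coordinate among the vectors it holds, or $0$ if there is none. By the block structure of the costs, local operations can only raise a level from $t-1$ to $t$, and only at an agent of $\mathcal S_{(t-1)\bmod2}$. A \textit{chain} is a walk in $\mathcal G$ whose steps are non-erased transmissions in strictly increasing rounds.

We claim that once agent $i$ has level at least $t\ge1$, some chain of length at least
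\[
(t-1)D_0+\operatorname{dist}\big(i,\mathcal S_{(t-1)\bmod2}\big)
\]
has ended at $i$. We argue by induction over the operations, and consider the one that first brings $i$ to level $t$ or more. If it is a reception, the sender had level at least $t$ before that round. We extend the sender's chain by one step, while the distance changes by at most one. If it is local, then $i\in\mathcal S_{(t-1)\bmod2}$ and $i$ had level $t-1$. For $t=1$ there is nothing to prove. For $t\ge2$, a chain of length at least $(t-2)D_0+\operatorname{dist}(i,\mathcal S_{t\bmod2})\ge(t-1)D_0$ has already ended at $i$. This proves the claim.

\textit{Long chains are unlikely.} Let $H=(t_0-1)D_0$, and suppose that the number of rounds $K$ is smaller than \eqref{eq:lower}. By \eqref{eq:t0}, $K<H\max\{1,p/(6d_u)\}$. If $K<H$, no chain of length $H$ exists. Otherwise $K<Hp/(6d_u)$. A union bound over walks and rounds then shows that such a chain exists with probability at most
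\[
Nd_u^H\binom KHp^{-H}\le N\Big(\frac{e\,d_uK}{pH}\Big)^H\le N2^{-H}\le\frac12 .
\]
So, with probability at least $1/2$, coordinate $t_0$ of every output $x_i$ is zero. Therefore
\[
\frac1N\sum_i\E|x_i-x^*|^2\ge\frac12x^*[t_0]^2\ge\frac{\sqrt\eps}8>\frac{\eps\kappa^2}2\ge\eps R^2,
\]
where the strict inequality holds because $\eps<1/(16\kappa^4)$. The output is not an $\eps$-solution. \qed

\end{document}
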